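# How Long Must a Forecast Be? Optimal Bases for Leontief, CES and Cobb-Douglas Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Roth and Shi (2025) obtain low decision swap regret for non-linear losses by forecasting the values of an approximate basis. For Leontief losses over $d$ goods, their basis is exponentially large in $d$. We ask how many numbers a forecaster really has to publish.

With $\Lambda=\ln(1/\delta)$, we show that the smallest $\delta$-approximate basis for Leontief functions has size
$$\exp\Theta\big(\Lambda+\min\{d,\sqrt{d\Lambda}\}\ln\Lambda\big),$$
uniformly over all $d\ge2$ and all small $\delta$. For fixed $\delta$ this is $\exp\Theta(\sqrt d)$. For fixed $d$ we find the exact order, $\delta^{-2(d-1)/(d+1)}$. For constant elasticity of substitution (CES) and Cobb-Douglas functions we find the exact exponent of $d$.

We then show that even an optimal basis is wasteful. Suppose that agents still best respond linearly, but the forecast need not be the expectation of anything. At fixed accuracy, the optimal deterministic length drops to $\exp\tilde\Theta(d^{1/3})$, and randomized forecasts of length polynomial in $d$ suffice. Each of these forecasts can be made online, with low decision swap regret after a number of rounds nearly linear in $d$.

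## 1 Introduction

A public forecast must summarize an uncertain outcome for many agents at once. If their losses are linear, the mean outcome is a complete summary. If not, the summary has to be longer, and two lines of work bear on how much longer:

1. **Sufficient Statistics for Omniprediction:** Gopalan et al. (2024) predict the expectations of a few statistics whose span uniformly approximates every loss of interest. The number of statistics needed is the *approximate dimension* of the loss family. For convex Lipschitz functions of one variable, they show that it is $\tilde\Theta(\delta^{-2/3})$.

2. **Decision Swap Regret for Non-Linear Losses:** Lu, Roth and Shi (2025) carry this approach to adversarial $d$-dimensional outcomes and build bases for three families from economics. For Leontief functions their basis has size $O(d^4c^d\Lambda^{3d+1}\delta^{-(6d+8)/(d+2)})$. For Cobb-Douglas functions it has size $d^{O(\Lambda)}$. For CES functions it has polynomial size, provided that the outer exponent is an integer. They prove no lower bounds.

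In this paper we ask how small these bases can be, and whether a forecast must be as long as a basis at all. Table 1 answers the first question. Our Leontief bounds improve the dependence on both $d$ and $\delta$, and both improvements are optimal. For CES functions, the integrality condition turns out to be necessary for a polynomial bound.

| Function class | Regime | Size of the smallest basis |
|---|---|---|
| Leontief | all $d\ge2$, $\delta\le\delta_0$ | $\exp\Theta(\Lambda+\min\{d,\sqrt{d\Lambda}\}\ln\Lambda)$ |
| Leontief | $d$ fixed | $\Theta(\delta^{-2(d-1)/(d+1)})$ |
| CES, non-integer outer exponent $c$ | $\delta$ fixed | $\Theta(d^K)$, where $K=\Theta(\delta^{-1/(2c)})$ |
| Cobb-Douglas, inputs bounded below | $\delta$ fixed | $\Theta(d^K)$, where $K\sim\Lambda/\ln\Lambda$ |

*Table 1: Optimal basis sizes.*

The answer to the second question is no. A basis lets an agent *estimate* the loss of each action, but the agent only needs to *rank* its actions. Fix the accuracy and the number of actions, and let agents score actions linearly in the forecast. Serving all Leontief agents then takes $\exp\Theta(\sqrt d)$ numbers if the forecast is an expectation. It takes $\exp\tilde\Theta(d^{1/3})$ numbers if the forecast is any deterministic function of the outcome distribution, and $d^{O(1)}$ numbers if it may be randomized. Our results concern length and regret. We do not give a polynomial-time forecaster.

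### 1.1 Additional Related Work

Tang et al. (2025) avoid finite bases by using kernels and smooth best responses, and their results cover Cobb-Douglas losses. Bateni et al. (2026) study a different size measure for omnipredictors, the number of linear scores of the features. Noarov and Roth (2026) give deterministic omnipredictors with optimal sample complexity. In our model, determinism does have a cost in length.

Our tools come from complexity theory and approximation theory. On two-valued inputs, Leontief functions encode set disjointness, whose approximate rank is $2^{\Theta(\sqrt d)}$ (Razborov, 2003; Aaronson and Ambainis, 2005; Klivans and Sherstov, 2010). Our lower bound for constant $\delta$ could be read off from that fact. Real-valued inputs and the joint dependence on $d$ and $\delta$ require the approximate rank of orthant indicators, which we bound from both sides. Their *exact* factorization norm was determined by Matoušek, Nikolov and Talwar (2020).

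Lemma 1 is a weighted form of the pattern matrix method (Sherstov, 2011; see also Lee and Zhang, 2010). The cosecant matrix to which we apply it comes from the study of triangular truncation (Mathias, 1993). The case $d=2$ of Theorem 2 is essentially the one-variable problem of Gopalan et al. (2024), whose exponent also appears in earlier work of Maiorov (see Temlyakov, 2015).

The exponent $1/3$ is that of the sign-rank of DNF formulas. We adapt the upper bound of Klivans and Servedio (2004). The lower bound of Razborov and Sherstov (2010), applied directly, would cover only error $O(d^{-1/3})$. We therefore prove a constant-gap version, by a construction in the spirit of Bun and Thaler (2016) and Bouland et al. (2017). Bun and Juvekar (2026) separate exact from randomized sign-rank for a different family of matrices.

### 1.2 Organization

Section 2 gives the model and a lifting lemma used throughout. Section 3 treats Leontief functions, and Section 4 treats CES and Cobb-Douglas functions. Section 5 studies forecasts that are not expectations. Section 6 derives decision swap regret guarantees. Two proofs are deferred to the appendices.

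## 2 Model and Preliminaries

The outcome space is $\mathcal Y=[0,1]^d$, and we call its coordinates *goods*. The Leontief family $\mathcal F^d_{\rm Leon}$ consists of the functions
$$f_b(y)=\min_{j\le d}b_jy_j=\int_0^1\prod_{j\le d}\mathbb 1[b_jy_j\ge\tau]\,d\tau,\qquad b\in[0,1]^d.\tag{1}$$

**Definition 1 (Approximate Dimension).** For a family $\mathcal F$, let $\dim_\delta(\mathcal F)$ be the least dimension of a space of bounded functions that contains a uniform $\delta$-approximation to each $f\in\mathcal F$. For a matrix $M$, let $\operatorname{rank}_\eta(M)$ be the least rank of a matrix entrywise within $\eta$ of $M$.

**Remark 1.** The $L$-Lipschitz Leontief losses of Lu et al. are the functions $-Lf_b$. Their basis size differs from the dimension by at most one, for the constant function. They also track a coefficient bound $\lambda$. We will not need it, but an Auerbach basis of an $n$-dimensional approximating space always gives $\lambda=O(n)$.

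### 2.1 Agents and Forecasts

Agents have actions $\mathcal A=[k]$, where $k\ge2$. A *Leontief loss* gives each action a technology $b_a\in[0,1]^d$ and a fixed cost $\kappa_a\in[0,1]$:
$$\ell(a,y)=\kappa_a-f_{b_a}(y).$$
For a finitely supported distribution $\mu$ on $\mathcal Y$, write $\ell(a,\mu)=\mathbb E_{y\sim\mu}\,\ell(a,y)$.

**Definition 2 (Scheme).** A *scheme of length $n$* assigns a possibly random forecast $p(\mu)\in\mathbb R^n$ to each $\mu$. It also assigns vectors $v^\ell(1),\dots,v^\ell(k)\in\mathbb R^n$ to each Leontief loss. The agent plays
$$\mathrm{BR}^\ell(p)=\arg\min_a\langle v^\ell(a),p\rangle,$$
with ties going to the smallest index. The scheme has *error* $\varepsilon$ if, for all $\ell$ and $\mu$,
$$\mathbb E\,\ell\big(\mathrm{BR}^\ell(p(\mu)),\mu\big)\le\min_a\ell(a,\mu)+\varepsilon.$$
It is *deterministic* if every $p(\mu)$ is. It is a *moment scheme* if $p(\mu)=\mathbb E_\mu s(y)$ for a bounded $s:\mathcal Y\to\mathbb R^n$.

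Length counts real coordinates. The error condition is omniprediction with a single context and constant benchmark policies. Forecasting a basis corresponds to a moment scheme.

In the online problem, an adversary chooses a context $x_t$ and an outcome distribution in each round $t\le T$. The forecaster sees $x_t$ and draws $p_t$. Agents then act, and $y_t$ is drawn and revealed. Given a finite class $\mathcal C$ of policies $c:\mathcal X\to\mathcal A$, an agent who plays $a_1,\dots,a_T$ has *decision swap regret* (Lu et al., 2025)
$$\max_{c_1,\dots,c_k\in\mathcal C}\frac1T\sum_{t=1}^T\big(\ell(a_t,y_t)-\ell(c_{a_t}(x_t),y_t)\big).$$

### 2.2 Approximate Degree and Lifting

Let $\deg_\eta(F)$ be the least degree of a polynomial within $\eta$ of $F$ on its domain. On $\{\pm1\}^J$, let $\mathrm{AND}_J(w)=\mathbb 1[w=\mathbf 1]$. By symmetrization, a symmetric function can be optimally approximated by a univariate polynomial in the Hamming weight.

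**Fact 1** (Nisan and Szegedy, 1994; Buhrman et al., 1999). For $0<\eta\le1/3$,
$$\deg_\eta(\mathrm{AND}_J)=\Theta\big(\min\{J,\sqrt{J\ln(1/\eta)}\}\big).$$
For each fixed $\eta<1/2$, the degree is $\Omega(\sqrt J)$.

Call $\psi:\{\pm1\}^J\to\mathbb R$ a *$K$-witness* if $\sum_w|\psi(w)|=1$ and $\psi$ is orthogonal to all polynomials of degree less than $K$. If $\deg_\eta(F)\ge K\ge1$, linear programming duality gives a $K$-witness with $\sum_w\psi(w)F(w)>\eta$.

A *gadget* is an $m\times m$ matrix $W$ with nonzero entries whose entrywise absolute value $|W|$ is doubly stochastic. In spectral norm, $\|W\|\le\||W|\|=1$. When $m$ is a power of two, a Hadamard matrix divided by $m$ is a gadget of norm $m^{-1/2}$.

Let $\Gamma=[m]\times\{\pm1\}$. For $\alpha=(\theta,\sigma)$ and $\beta=(z,\tau)$ in $\Gamma$, put
$$\alpha\star\beta=\sigma\tau\operatorname{sgn}W_{\theta z},$$
and extend $\star$ coordinatewise to $\Gamma^J$.

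**Lemma 1.** Let $W$ be a gadget and $K\ge1$.

(a) If $\psi$ is a $K$-witness, the matrix $A_{\alpha\beta}=\psi(\alpha\star\beta)\prod_j|W_{\theta_jz_j}|$ satisfies $\|A\|\le\|W\|^K$.

(b) If $\deg_{\eta'}(F)\ge K$ and $\eta<\eta'$, then
$$\operatorname{rank}_\eta\big[F(\alpha\star\beta)\big]_{\alpha,\beta\in\Gamma^J}\ge\Big(\frac{\eta'-\eta}{\|F\|_\infty+\eta}\Big)^2\|W\|^{-2K}.$$

*Proof.* (a) Expand $\psi=2^{-J}\sum_Sc_S\chi_S$ in parity functions. Then $|c_S|\le1$, and $c_S=0$ when $|S|<K$. We have $A=\sum_Sc_SP_S\otimes W_S$. Here the $P_S=2^{-J}\chi_S\chi_S^\top$ are mutually orthogonal projections, and $W_S$ is the tensor product with factor $W$ for $j\in S$ and $|W|$ otherwise. Hence $\|A\|=\max_S|c_S|\|W_S\|\le\|W\|^K$.

(b) Form $A$ from a $K$-witness with $\sum\psi F>\eta'$, and let $N=|\Gamma|^J$. In a fixed row and for fixed $z$, the map $\tau\mapsto\alpha\star\beta$ is a bijection. So each row of $A$ has $\ell_1$ norm one and has inner product $\sum\psi F$ with the same row of $[F(\alpha\star\beta)]$. Any $\eta$-approximation $B$ of rank $n$ therefore satisfies
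$$N(\eta'-\eta)\le\langle A,B\rangle\le\|A\|\sqrt n\,\|B\|_F\le\|W\|^K\sqrt n\,N(\|F\|_\infty+\eta).\qquad\square$$

## 3 Approximate Dimension of Leontief Functions

We first state the two results of this section. Recall that $\Lambda=\ln(1/\delta)$.

**Theorem 1.** There is an absolute constant $\delta_0\in(0,1/8)$ such that, for all $d\ge2$ and $0<\delta\le\delta_0$,
$$\ln\dim_\delta(\mathcal F^d_{\rm Leon})=\Theta\big(\Lambda+\min\{d,\sqrt{d\Lambda}\}\ln\Lambda\big).$$
The implied constants are absolute.

**Theorem 2.** For each fixed $d\ge2$, as $\delta\to0$,
$$\dim_\delta(\mathcal F^d_{\rm Leon})=\Theta_d\big(\delta^{-2(d-1)/(d+1)}\big).$$

The idea behind Theorem 1 is that Leontief functions behave like orthant indicators. An orthant is an AND of $d$ comparisons. Approximating the AND takes degree about $\min\{d,\sqrt{d\Lambda}\}$, and each unit of degree costs a factor polynomial in $\Lambda$.

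Let $O_{m,r}$ be the matrix with rows $\theta$ and columns $z$ in $\{0,\dots,m\}^r$, whose entry is $\mathbb 1[z\ge\theta]$. The inequality is coordinatewise.

**Lemma 2.** For $d,m\ge2$, we have $\dim_\delta(\mathcal F^d_{\rm Leon})\ge\operatorname{rank}_{8m\delta}(O_{m,d-1})$. If $m\ge2/\delta$, we also have $\dim_\delta(\mathcal F^d_{\rm Leon})\le\operatorname{rank}_{\delta/2}(O_{m,d})$.

*Proof.* Let $q=1-1/m$, and set
$$y=(q^{m-z_1},\dots,q^{m-z_{d-1}},1),\qquad b=(q^{\theta_1},\dots,q^{\theta_{d-1}},q^m).$$
Let $b'$ be $b$ with its last coordinate changed to $q^{m+1}$. If $z\ge\theta$, then $f_b(y)=q^m$ and $f_{b'}(y)=q^{m+1}$. Otherwise some $j<d$ has $b_jy_j\le q^{m+1}$, and the two values agree. Thus
$$f_b(y)-f_{b'}(y)=\frac{q^m}m\,\mathbb 1[z\ge\theta].$$
Since $q^m\ge1/4$, the first claim follows.

For the second, let $z=\lfloor my\rfloor$, so that $|f_b(y)-f_b(z/m)|\le\delta/2$. By (1), the function $z\mapsto f_b(z/m)$ is a convex combination of rows of $O_{m,d}$ and zero. A subspace that approximates every row approximates it equally well. $\square$

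### 3.1 An Approximate Basis for Orthants

Let $\gamma_2(M)$ be the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. This is a norm. It is submultiplicative under entrywise products and unchanged by repeating rows or columns. By the Johnson–Lindenstrauss lemma, an $R\times R$ matrix with $\gamma_2(M)\le\gamma$ has
$$\operatorname{rank}_\eta(M)=O(\gamma^2\eta^{-2}\ln R)\qquad\text{for }\eta\le\gamma\tag{2}$$
(see Lee and Shraibman, 2009).

**Lemma 3.** Let $\eta\le1/2$, $h=\lceil\log_2(m+1)\rceil$ and $K=\deg_{\eta/2}(\mathrm{AND}_d)$. Then
$$\operatorname{rank}_\eta(O_{m,d})=O\big(\eta^{-2}\,dh\,(8eh)^{2K}\big).$$

*Proof.* Consider dyadic intervals of lengths $1,2,\dots,2^{h-1}$. The interval $[0,\theta_j)$ is a disjoint union of at most $h$ of them, and $z_j$ lies in $h$ of them. So the matrix $\mathbb 1[z_j<\theta_j]$ has $\gamma_2\le h$. The same bound holds for the average
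$$V_{\theta z}=\frac1d\sum_j\mathbb 1[z_j<\theta_j].$$

Choose a polynomial $P$ of degree at most $K$ with $|P(i/d)-\mathbb 1[i=0]|\le\eta/2$ for $i=0,\dots,d$. Applied entrywise, $P(V)$ is within $\eta/2$ of $O_{m,d}$.

To bound the coefficients of $P$, interpolate at the nodes $i\lfloor d/K\rfloor/d$ for $i=0,\dots,K$. These lie in $[0,1]$ and are at least $1/(2K)$ apart, and $|P|\le2$ on them. By Lagrange's formula, the absolute values of the coefficients sum to at most
$$2\sum_{i=0}^K\frac{2^K(2K)^K}{i!\,(K-i)!}=\frac{2(8K)^K}{K!}\le2(8e)^K.$$
Hence $\gamma_2(P(V))\le2(8eh)^K$. Apply (2) with error $\eta/2$ and $R=(m+1)^d$. $\square$

### 3.2 Lower Bounds

The next lemma shows that a power of $\ln m$ must be paid for each unit of degree.

**Lemma 4.** Let $\eta\le1/6$ and $K=\deg_{2\eta}(\mathrm{AND}_J)$. Then
$$\operatorname{rank}_\eta(O_{m,4J})\ge\frac{\eta^2}4\Big(\frac{\ln(2m+1)}\pi\Big)^{2K}.$$

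*Proof.* For $\theta,z\in[m]$, let $\phi=\pi(z-\theta+\frac12)/m$ and $W_{\theta z}=1/(Z\sin\phi)$, where
$$Z=\sum_{x=0}^{m-1}\frac1{\sin(\pi(x+\frac12)/m)}\ge\frac m\pi\sum_{x=0}^{m-1}\frac1{x+\frac12}\ge\frac m\pi\ln(2m+1).$$
The matrix $|W|$ is circulant with row sums one, so $W$ is a gadget. Also, $W_{\theta z}>0$ exactly when $z\ge\theta$.

Since $e^{2\mathrm im\phi}=-1$, summing a geometric series gives
$$\frac{\mathrm i}{\sin\phi}=\sum_{l=0}^{m-1}e^{\mathrm i(2l+1)\phi}.$$
The vectors $(e^{\mathrm i\pi(2l+1)z/m})_{z\in[m]}$ are orthogonal and have squared norm $m$. So all singular values of $ZW$ equal $m$, and $\|W\|\le\pi/\ln(2m+1)$.

By Lemma 1(b), it remains to realize $\mathrm{AND}_J(\alpha\star\beta)$ inside $O_{m,4J}$. For each $j$, use four coordinates indexed by $(\sigma',\tau')\in\{\pm1\}^2$:

- The row threshold is $0$ if $\sigma_j\ne\sigma'$. Otherwise it is $\theta_j$ when $\sigma'=\tau'$, and $m+1-\theta_j$ when $\sigma'\ne\tau'$.
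- The column value is $m$ if $\tau_j\ne\tau'$. Otherwise it is $z_j$ when $\sigma'=\tau'$, and $m-z_j$ when $\sigma'\ne\tau'$.

Only the comparison indexed by $(\sigma_j,\tau_j)$ can fail. It holds when $\sigma_j=\tau_j$ and $z_j\ge\theta_j$, or when $\sigma_j\ne\tau_j$ and $z_j<\theta_j$. This is exactly the condition $\alpha_j\star\beta_j=1$. $\square$

**Lemma 5.** For fixed $d\ge2$ and small $\delta$, we have $\dim_\delta(\mathcal F^d_{\rm Leon})=\Omega_d(\delta^{-2(d-1)/(d+1)})$.

*Proof.* Put $r=d-1$, $m=\lfloor(2^{r+4}\delta)^{-2/(r+2)}\rfloor$ and $N=m^r$. For $\theta,z\in\{0,\dots,m-1\}^r$,
$$\mathbb 1[z=\theta]=\sum_{e\in\{0,1\}^r}(-1)^{|e|}\,\mathbb 1[z\ge\theta+e].$$
By Lemma 2, some matrix $B$ of rank at most $\dim_\delta(\mathcal F^d_{\rm Leon})$ is within $\eta=2^{r+3}m\delta$ of the $N\times N$ identity. Our choice of $m$ gives $N\eta^2\le1/4$. Hence $\operatorname{tr}B\ge N/2$ and $\|B\|_F^2\le5N/2$, and
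$$\operatorname{rank}B\ge(\operatorname{tr}B)^2/\|B\|_F^2\ge N/10.\qquad\square$$

These lemmas combine to give Theorem 1.

*Proof of Theorem 1.* Write $n=\dim_\delta(\mathcal F^d_{\rm Leon})$ and $D=\min\{d,\sqrt{d\Lambda}\}\ge\sqrt d$. Take $m=\lceil2/\delta\rceil$ in Lemmas 2 and 3. With Fact 1, this gives $\ln n\le2\Lambda+O(D\ln\Lambda)$.

For the lower bound, setting $b_j=y_j=1$ for $j>2$ recovers the family with two goods. Lemma 5 then gives $\ln n\ge\Lambda/2$ once $\delta_0$ is small. This suffices when $d\le4$.

For $d\ge5$, take $J=\lfloor(d-1)/4\rfloor\ge d/8$, $m=\lfloor\delta^{-1/2}\rfloor$ and $\eta=8\sqrt\delta$. By Fact 1, $K=\deg_{2\eta}(\mathrm{AND}_J)=\Omega(D)$. Once $\Lambda\ge4\pi^2$, Lemmas 2 and 4 give
$$n\ge\delta\,(\Lambda/2\pi)^{2K}\ge\delta\Lambda^K.$$
Adding $2\ln n\ge\Lambda$ to the logarithm of this inequality yields $3\ln n\ge K\ln\Lambda$. $\square$

Lemma 5 is the lower bound of Theorem 2. The matching basis is built in Appendix A.

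## 4 Approximate Dimension of CES and Cobb-Douglas Functions

Lu et al. treat both families as transformations of a weighted sum. Let $\omega:[0,1]\to\mathbb R$ be continuous, and let $g$ map the range of each good onto $[0,1]$. Define
$$\mathcal F^d_\omega=\Big\{y\mapsto\omega\Big(\sum_ja_jg(y_j)\Big):a_j\ge0,\ \sum_ja_j=1\Big\}.$$
For every such family, a polynomial basis has the optimal exponent.

**Theorem 3.** Fix $\omega$ and $\delta>0$, and suppose that $K=\deg_\delta(\omega)\ge1$. Then $\dim_\delta(\mathcal F^d_\omega)=\Theta(d^K)$ as $d\to\infty$, with constants depending on $\omega$ and $\delta$.

*Proof.* The $\binom{d+K}K$ monomials of degree at most $K$ in $g(y_1),\dots,g(y_d)$ give the upper bound.

For the lower bound, choose $\delta'$ strictly between $\delta$ and the best error achievable for $\omega$ in degree $K-1$. We claim that for some $J$, no polynomial of degree less than $K$ is within $\delta'$ of $\omega$ on $\{0,1/J,\dots,1\}$. Otherwise, take such a polynomial for each multiple $J$ of $K$. These polynomials are bounded at $0,1/K,\dots,1$, so a subsequence converges uniformly. Its limit is within $\delta'$ of $\omega$ on $[0,1]$, a contradiction.

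Thus $F(w)=\omega(\frac1J\sum_j\mathbb 1[w_j=1])$ has $\deg_{\delta'}(F)\ge K$. Use the Hadamard gadget, with $m$ the largest power of two satisfying $2mJ\le d$. Index $2mJ$ of the goods by $[J]\times\Gamma$.

Given $\alpha\in\Gamma^J$, put weight $1/J$ on each good $(j,\alpha_j)$. Given $\beta\in\Gamma^J$, choose an outcome with $g(y_{(j,\alpha')})=\mathbb 1[\alpha'\star\beta_j=1]$. The resulting function value is $F(\alpha\star\beta)$. Lemma 1(b) gives dimension $\Omega(m^K)=\Omega(d^K)$. $\square$

**Corollary 1.** For each small fixed $\delta$, the following families have approximate dimension $\Theta(d^K)$, where $K$ behaves as stated when $\delta\to0$.

- For CES functions $(\sum_ja_jy_j^\rho)^c$ with fixed $\rho>0$ and fixed non-integer $c>0$, we have $K=\Theta(\delta^{-1/(2c)})$.
- For Cobb-Douglas functions $\prod_jy_j^{a_j}$ on $[y_0,1]^d$ with fixed $y_0\in(0,1)$, we have $K=(1+o(1))\Lambda/\ln\Lambda$.

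In particular, neither family has bases of size polynomial in $d$ and $1/\delta$.

*Proof.* Take $\omega(x)=x^c$ and $\omega(x)=y_0^x$, and apply two classical theorems of Bernstein (see Timan, 1963; Meinardus, 1967). The best degree-$K$ error for $x^c$ on $[0,1]$ is $\Theta(K^{-2c})$. For smooth $\omega$, the best error is $2|\omega^{(K+1)}(x)|/(4^{K+1}(K+1)!)$ for some $x\in[0,1]$. $\square$

## 5 Forecasts That Are Not Expectations

We return to Leontief agents and compare the three kinds of scheme in Definition 2.

**Theorem 4.** Fix $k\ge2$ and $0<\varepsilon\le\delta_0/2$. As $d\to\infty$, the least length of a scheme with error $\varepsilon$ is:

(a) $\exp\Theta(\sqrt d)$ for moment schemes;

(b) between $\exp\Omega(d^{1/3})$ and $\exp O(d^{1/3}\ln d)$ for deterministic schemes;

(c) at most $d^{O(1)}$ for randomized schemes.

Moreover, for all $d$, $k$ and $\varepsilon\le1/2$, there is a randomized scheme of error $\varepsilon$ and length $\exp O(\ln^3(kd/\varepsilon))$, with an absolute implied constant.

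The lower bounds use *threshold agents*. For such an agent, action 1 has loss $\kappa-f_b(y)$, action 2 has loss $0$, and every other action has loss $1$.

### 5.1 Moment Schemes

Part (a) follows from Theorem 1 and the following duality argument.

**Lemma 6.** The least length $n$ of a moment scheme with error $\varepsilon$ satisfies
$$\dim_{2\varepsilon}(\mathcal F^d_{\rm Leon})-1\le n\le\dim_{\varepsilon/2}(\mathcal F^d_{\rm Leon})+1.$$
The lower bound holds even if agents apply arbitrary randomized rules to the forecast.

*Proof.* For the upper bound, forecast an $\varepsilon/2$-approximate basis together with the constant function. Every action can then be scored to within $\varepsilon/2$.

For the lower bound, let $s'$ be a linear basis of the span of $1,s_1,\dots,s_n$. If $n+1<\dim_{2\varepsilon}(\mathcal F^d_{\rm Leon})$, there are $f=f_b$ and $\delta'>2\varepsilon$ such that $f$ is farther than $\delta'$ from this span.

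We claim that $(0,\delta')$ lies in the convex hull of the points $\pm(s'(y),f(y))$. Otherwise, separation gives a nonzero $(u,c)$ with $|\langle u,s'(y)\rangle+cf(y)|\le c\delta'$ for all $y$. Linear independence forces $c>0$, which contradicts the choice of $f$.

So some finitely supported signed measure of total variation at most one annihilates $1$ and $s$, and integrates $f$ to $\delta'$. Its positive and negative parts have equal mass, at most $1/2$. Normalizing them gives distributions $\mu_+$ and $\mu_-$ with the same forecast and with $\mathbb E_{\mu_+}f-\mathbb E_{\mu_-}f>4\varepsilon$.

Take the threshold agent whose $\kappa$ is the midpoint of these two means. Action 1 has excess loss above $2\varepsilon$ under $\mu_-$, and every other action has excess loss above $2\varepsilon$ under $\mu_+$. The agent acts identically in both cases, so its expected excess loss exceeds $\varepsilon$ in one of them. $\square$

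### 5.2 Shorter Schemes

We now view expected loss as a polynomial in the *agent's parameters*, and publish coefficients. The saving comes from the freedom to multiply all of an agent's scores by a common positive number.

*Proof of the upper bounds in (b) and (c), and of the final claim.* Let $m=\lceil16/\varepsilon\rceil$. Round all parameters down to multiples of $1/m$, which changes each loss value by at most $\varepsilon/8$. Encode the rounded loss by the bits $\mathbb 1[b_{a,j}\ge i/m]$ and $\mathbb 1[\kappa_a\ge i/m]$ for $i\in[m]$. This gives a string $u\in\{0,1\}^N$, where $N=k(d+1)m$.

For fixed $y$ and $\tau>0$, each factor in (1) is either one of these bits or identically zero. Writing $u^S=\prod_{i\in S}u_i$, the rounded loss of action $a$ under $\mu$ is therefore
$$L_a(u)=\sum_Sw_{a,S}\,u^S,\qquad\sum_S|w_{a,S}|\le2,$$
with weights that depend only on $\mu$.

Suppose that from $\mu$ we can produce multilinear polynomials $Q_1,\dots,Q_k$ of degree at most $K$ with the following property. For each $u$, with probability at least $1-\varepsilon/8$, there is a number $\lambda(u)>0$ such that
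$$|Q_a(u)/\lambda(u)-L_a(u)|\le\varepsilon/4\quad\text{for all }a.\tag{3}$$
We publish their coefficients, and the agent minimizes $Q_a(u)$, which is linear in the forecast. The length is at most $k(N+1)^K$. The excess loss is at most $3\varepsilon/4$ when (3) holds and at most $2$ otherwise, so the error is at most $\varepsilon$.

**A deterministic construction.** We build a decision tree on $u$. At a node, call a term $(a,S)$ *wide* if none of its variables has been set to 0 and more than $N^{2/3}$ of them are unset. Stop if the wide terms have total absolute weight at most $\varepsilon/16$. Otherwise, by averaging, some unset variable occurs in at least an $N^{-1/3}$ fraction of that weight. Query this variable.

An answer of 0 multiplies the wide weight by at most $1-N^{-1/3}$, and an answer of 1 cannot increase it. So every path contains at most $\lceil N^{1/3}\ln(32k/\varepsilon)\rceil$ answers of 0.

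At a leaf $l$, substitute the queried values and discard the wide terms. Replace each surviving monomial by an $\varepsilon/32$-approximation from Fact 1. This gives polynomials $P_{l,a}$ of degree $O(N^{1/3}\sqrt{\ln(1/\varepsilon)})$. Each is within $\varepsilon/8$ of $L_a$ on the inputs that reach $l$.

Number the leaves in depth-first order, taking 0-branches first. Let $Z_l(u)=\prod_i(1-u_i)$, where $i$ ranges over the variables answered 0 on the path to $l$. If $u$ reaches $l$, then $Z_l(u)=1$ and $Z_{l'}(u)=0$ for every $l'<l$. For sufficiently small $\zeta>0$, the multilinear reductions of
$$Q_a=\sum_l\zeta^{\,l}Z_lP_{l,a}$$
therefore satisfy (3) with $\lambda(u)=\zeta^{\,l}$. Their degree is $O_{k,\varepsilon}(d^{1/3})$.

**Randomized constructions.** For each $a$, sample $q=O(\varepsilon^{-2}\ln(k/\varepsilon))$ terms with probabilities proportional to $|w_{a,S}|$. This gives an unbiased estimate of $L_a$ with $q$ terms and total absolute weight at most 2. For each $u$, Hoeffding's inequality makes all $k$ estimates accurate to $\varepsilon/8$ with probability at least $1-\varepsilon/16$.

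Let $\lambda_S(u)=1+(16/\varepsilon)\sum_{i\in S}(1-u_i)$. Then $1/\lambda_S(u)$ is within $\varepsilon/16$ of $u^S$. Substitute it for each sampled monomial, and multiply all $k$ estimates by the product $\lambda(u)$ of the $kq$ denominators. This device is due to Beigel, Reingold and Spielman (1995). We obtain (3) with $K\le kq$, which proves (c).

For the final claim, recall that an AND of at most $N$ bits has a random polynomial of degree $O(\ln N\ln(1/\eta))$ that is exactly correct on each input with probability at least $1-\eta$ (Tarui, 1993; Aspnes et al., 1994). Substitute one for each sampled monomial, with $\eta=\varepsilon/(16kq)$. This gives (3) with $\lambda=1$ and $K=O(\ln^2(kd/\varepsilon))$. $\square$

The lower bound in (b) is proved in Appendix B.

## 6 Decision Swap Regret for Leontief Losses

Any scheme can be used online, and its length does not enter the regret bound. The proof is the standard combination of exponential weights with the minimax theorem, as in Noarov et al. (2023).

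**Theorem 5.** Fix a scheme of length $n$ and error $\varepsilon$, and let $T\ge2$. Let each Leontief agent play $\mathrm{BR}^{\ell'}(p_t)$, where $\ell'$ is its loss with parameters rounded to multiples of $1/T$. There is a forecaster with $p_t\in\mathbb R^n$ such that, with probability at least $1-\eta$, every agent has decision swap regret at most
$$\varepsilon+O\left(\sqrt{\frac{kd\ln T+k\ln|\mathcal C|+\ln(1/\eta)}T}\right).$$

*Proof.* An *expert* $e$ consists of a rounded loss $\ell'$ and policies $c_1,\dots,c_k\in\mathcal C$. The number of experts is $E\le(T+1)^{k(d+1)}|\mathcal C|^k$. The payoff of $e$ in round $t$ is
$$g_{t,e}(p,y)=\ell'(a,y)-\ell'(c_a(x_t),y)\in[-2,2],\qquad a=\mathrm{BR}^{\ell'}(p).$$
Run exponential weights on the realized payoffs, and let $\bar g_t(p,y)$ be the weighted average payoff in round $t$.

For every finitely supported $\mu$, the forecast $p(\mu)$ gives each expert expected payoff at most $\varepsilon$ when $y\sim\mu$. Payoffs depend on $p$ only through the responses of finitely many losses, so the forecaster effectively has finitely many strategies. The minimax theorem gives a distribution $\pi_t$ with $\mathbb E_{p\sim\pi_t}\bar g_t(p,y)\le\varepsilon$ for all $y$. Draw $p_t\sim\pi_t$.

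By Azuma's inequality, $\sum_t\bar g_t(p_t,y_t)\le\varepsilon T+O(\sqrt{T\ln(1/\eta)})$ with probability at least $1-\eta$. No expert's total payoff exceeds this sum by more than $O(\sqrt{T\ln E})$. Rounding changes average regret by at most $4/T$. $\square$

**Corollary 2.** With high probability, all Leontief agents can be guaranteed decision swap regret $\varepsilon$ after $\tilde O(k(d+\ln|\mathcal C|)/\varepsilon^2)$ rounds. They best respond linearly to forecasts of length $\exp O(\ln^3(kd/\varepsilon))$. For fixed $k$ and $\varepsilon$, the length can be taken polynomial in $d$. For fixed $d$, it can be taken $O(\varepsilon^{-2(d-1)/(d+1)})$.

For comparison, the Leontief guarantee of Lu et al. uses forecasts of length exponential in $d$. Its regret bound scales as $c^dT^{-(d+2)/(18d+24)}$, up to factors polynomial in $d$, $k$ and logarithms.

## A Proofs from Section 3

We prove the upper bound of Theorem 2. Put $r=d-1$ and $\gamma=2r/(r+2)$. Constants in this appendix may depend on $d$. For a trigonometric polynomial $P$, let $\|P\|_A$ be the sum of the absolute values of its Fourier coefficients.

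**Fact 2** (DeVore and Temlyakov, 1995). Let $P$ be a trigonometric polynomial in $r$ variables, of degree at most $R$ in each. For every $n\ge1$, some $n$-term trigonometric polynomial is uniformly within $O\big(\|P\|_A\sqrt{\ln(2+R^r/n)/n}\big)$ of $P$.

In logarithmic coordinates, all Leontief functions are rescaled translates of one kernel. We approximate that kernel by a sparse Fourier sum.

**Lemma 7.** For $0<\eta\le1$, some $2\pi$-periodic trigonometric polynomial with $O(\eta^{-\gamma})$ terms is within $\eta$ of $e^{\min(0,x_1,\dots,x_r)}$ on $[-2,2]^r$.

*Proof.* Let $\Phi(x)=e^{\min(0,x_1,\dots,x_r)}e^{-\sum_jx_j/d}$. For $\xi\in\mathbb R^r$, write $\xi_d=-\sum_{j\le r}\xi_j$ and $\|\xi\|=\max_{j\le d}|\xi_j|$. Since
$$e^{\min(0,x_1,\dots,x_r)}=\int_{-\infty}^0e^\tau\prod_{j\le r}\mathbb 1[x_j\ge\tau]\,d\tau,$$
the function $\Phi$ is integrable, with Fourier transform
$$\hat\Phi(\xi)=\int_{-\infty}^0e^\tau\prod_{j\le r}\frac{e^{-\tau(1/d+\mathrm i\xi_j)}}{1/d+\mathrm i\xi_j}\,d\tau=\prod_{j=1}^d\frac1{1/d+\mathrm i\xi_j}.$$

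Choose a smooth $\chi$, compactly supported in $(-\pi,\pi)^r$, that equals $e^{\sum_jx_j/d}$ on $[-2,2]^r$. It suffices to approximate the periodic extension $G$ of $\chi\Phi$. Its Fourier coefficients are proportional to $\hat\chi*\hat\Phi$. Since $\hat\chi$ decays rapidly and $(1+|a-b|)^{-1}\le(1+|b|)/(1+|a|)$, we obtain
$$|\hat G(\xi)|=O\Big(\prod_{j=1}^d(1+|\xi_j|)^{-1}\Big),\qquad\xi\in\mathbb Z^r.$$

Fix an integer $h\ge0$ and let $n=2^{rh}$. Keep the $O(n)$ frequencies with $\|\xi\|<2^h$. Divide the others into shells $2^{h+i}\le\|\xi\|<2^{h+i+1}$ for $i\ge0$.

Call a frequency in shell $i$ *thin* if $1+|\xi_j|\le2^{h-ri}$ for some $j\le d$. Any $r$ of the $d$ coordinates determine $\xi$. So the shell has $O(2^{h-ri}2^{(h+i)(r-1)})=O(n2^{-i})$ thin frequencies. Keep all of them.

Let $P_i$ be the part of $G$ on the remaining frequencies of shell $i$. A largest coordinate contributes a factor of at most $2^{-h-i}$ to the coefficient bound. Each of the other $r$ coordinates ranges over $2^{h-ri}<1+|\xi_j|\le2^{h+i+1}$, and contributes a harmonic sum of size $O(1+i)$. Hence
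$$\|P_i\|_A=O\big(2^{-h-i}(1+i)^r\big).$$
In particular, the Fourier series of $G$ converges absolutely.

For $i\le rh$, apply Fact 2 to $P_i$ with $n2^{-i}$ terms. For $i>rh$, discard $P_i$. In both cases the error is
$$O\big(2^{-h}n^{-1/2}\,2^{-i/2}(1+i)^{r+1/2}\big).$$
Summing over $i$, we have used $O(n)$ terms and incurred error $O(n^{-1/r-1/2})=O(n^{-1/\gamma})$. $\square$

*Proof of the upper bound in Theorem 2.* First let $y\in[1/2,1]^d$, and let $\beta=\min_jb_j$, which we may assume is positive. Replacing each $b_j$ by $\min(b_j,2\beta)$ does not change $f_b(y)$. After this replacement,
$$f_b(y)=b_dy_d\,e^{\min(0,x_1,\dots,x_r)},\qquad x_j=\ln\frac{b_j}{b_d}+\ln\frac{y_j}{y_d}\in[-2,2].$$
Lemma 7 gives an approximation with error $2\beta\eta$. Its real part lies in the span of the real and imaginary parts of $O(\eta^{-\gamma})$ functions $y_d\prod_{j\le r}(y_j/y_d)^{\mathrm i\xi_j}$. These functions do not depend on $b$.

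Now partition $(0,1]^d$ into boxes $\prod_j(2^{-l_j-1},2^{-l_j}]$, and let $L=\max_jl_j$. Rescaling a box into $[1/2,1]^d$ replaces $b_j$ by $2^{-l_j}b_j$, so that $\beta\le2^{-L}$.

If $2^{-L}\le\delta$, or if $y$ has a zero coordinate, approximate by zero. On each remaining box, use the construction above with $\eta=\delta2^{L-1}$, extended by zero outside the box. The total dimension is
$$O\Big(\sum_{L\ge0}(L+1)^{d-1}(\delta2^L)^{-\gamma}\Big)=O(\delta^{-\gamma}).\qquad\square$$

## B Proofs from Section 5

We prove the lower bound in Theorem 4(b), using the following extension of Forster's bound.

**Fact 3** (Razborov and Sherstov, 2010). Let $A\ne0$ be a real $N\times N$ matrix. Suppose that all but an $\eta$ fraction of its entries have absolute value at least $\gamma>0$. If $A_{ij}B_{ij}>0$ whenever $A_{ij}\ne0$, then
$$\operatorname{rank}B\ge\Big(\frac{\|A\|}{\gamma N}+\eta\Big)^{-1}.$$

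We first construct a witness with a constant gap. View a string in $(\{\pm1\}^J)^M$ as $M$ blocks, and call a block *full* if it equals $\mathbf 1$.

**Lemma 8.** There are constants $c>0$ and $C\in\mathbb N$ with the following property. For all large $M$, with $K=\lfloor cM\rfloor$ and $J=CM^2$, there is a $K$-witness $\Psi$ on $(\{\pm1\}^J)^M$ such that:

1. If $\Psi(w)>0$, then at least half of the blocks are full.
2. If $\Psi(w)<0$, then no block is full.
3. If no block is full, then $|\Psi(w)|\ge\frac12\,8^{-M}2^{-JM}$.

*Proof.* Draw $G\in\mathbb F_7^{M\times\lceil M/10\rceil}$ and $v\in\mathbb F_7^M$ uniformly and independently. The probability that some $K$ rows of $G$ are dependent is at most $\binom MK7^{K-M/10}$. This tends to zero if $c$ is small. The probability that some vector $Gu+v$ has more than $M/2$ zeros is at most $7^{M/10+1}2^M7^{-M/2}$. This also tends to zero, because $7^{2/5}>2$.

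Fix $G$ and $v$ avoiding both events, and let $X=Gu+v$ for uniform $u$. Any $K$ coordinates of $X$ are independent and uniform, and $X$ always has at most $M/2$ zeros.

By Fact 1, for large $C$ there is a $K$-witness $\psi$ on $\{\pm1\}^J$ with $\psi(\mathbf 1)>0.495$. Its doubled positive and negative parts are distributions whose moments of degree less than $K$ agree. The first gives $\mathbf 1$ mass above $0.99$, and the second gives it mass zero.

Mix each with the uniform distribution on $\{\pm1\}^J\setminus\{\mathbf 1\}$. Use the same mixing weight for both, chosen so that the first gives $\mathbf 1$ mass exactly $6/7$. This weight exceeds $1/8$. We obtain distributions
$$P_1=\tfrac67\,\delta_{\mathbf 1}+\tfrac17\,Q\qquad\text{and}\qquad P_0,$$
where $\delta_{\mathbf 1}$ is a point mass and $Q$ is a distribution. Their moments of degree less than $K$ still agree. Also $P_0(\mathbf 1)=0$, and $P_0\ge2^{-J}/8$ elsewhere.

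Let $\Pi_0=P_0^{\otimes M}$. To sample from $\Pi_1$, draw $X$. Draw block $i$ independently from $Q$ if $X_i=0$, and make it full otherwise. Under $\Pi_1$, any $K$ blocks are independent with law $P_1$.

A monomial of degree less than $K$ touches fewer than $K$ blocks and has degree less than $K$ in each. It therefore has the same mean under $\Pi_0$ and $\Pi_1$. These distributions have disjoint supports, so $\Psi=(\Pi_1-\Pi_0)/2$ is a $K$-witness with the three stated properties. $\square$

*Proof of the lower bound in Theorem 4(b).* Fix a power of two $m$ with $m^{c/4}\ge16$. Form the matrix $A$ of Lemma 1(a) from $\Psi$ and the Hadamard gadget. Its order is $N=(2m)^{JM}$, and $\|A\|\le m^{-K/2}\le16^{-M}$ for large $M$.

For a uniformly random entry, $\alpha\star\beta$ is uniform. By property 3, all but an $M2^{-J}$ fraction of the entries have absolute value at least $8^{-M}/(2N)$. By Fact 3, every matrix that agrees in sign with $A$ on its support has rank at least
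$$(2\cdot2^{-M}+M2^{-J})^{-1}\ge2^M/3.$$

We now extract such a matrix from a deterministic scheme of length $n$ and error $\varepsilon<1/16$. Index the goods by $[M]\times[J]\times\Gamma$, so that there are $2mJM=O(M^3)$ of them.

For a row $\alpha$, let $b$ equal $1/2$ on the goods $(i,j,\alpha_{ij})$ and $1$ elsewhere. Let $\ell_\alpha$ be the threshold agent with this $b$ and with $\kappa=5/16$.

For a column $\beta$, let $\mu_\beta$ choose uniformly among outcomes $y^1,\dots,y^M$. Here $y^i$ equals $1/2$ on the goods $(i,j,\alpha')$ with $\alpha'\star\beta_{ij}=-1$, and $1$ elsewhere.

Then $f_b(y^i)=1/2$ if block $i$ of $\alpha\star\beta$ is full, and $f_b(y^i)=1/4$ otherwise. If $A_{\alpha\beta}>0$, property 1 gives $\mathbb E_{\mu_\beta}f_b\ge3/8$, so the agent must play action 1. If $A_{\alpha\beta}<0$, property 2 gives $\mathbb E_{\mu_\beta}f_b=1/4$, so it must play action 2. Hence
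$$B_{\alpha\beta}=\big\langle v^{\ell_\alpha}(2)-v^{\ell_\alpha}(1),\,p(\mu_\beta)\big\rangle$$
is nonnegative in the first case and negative in the second.

Adding a small positive constant to every entry gives a matrix of rank at most $n+1$ that agrees in sign with $A$ on its support. Thus $n+1\ge2^M/3$. Given $d$, take the largest $M$ with $2mCM^3\le d$, and set $b_j=y_j=1$ on the unused goods. Then $M=\Omega(d^{1/3})$, which gives $n\ge\exp\Omega(d^{1/3})$. $\square$
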